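# Adaptive Waveform Design in Place of Shrinkage for Estimation in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the gain of Stein shrinkage can be produced by adapting the transmitted waveforms while the receiver keeps the maximum likelihood (ML) estimator. The model is an $r\times t$ channel in white Gaussian noise of known variance, probed by freely chosen training matrices under an average energy constraint. The regret of a design is the largest amount by which its mean-squared error (MSE) exceeds that of ideal linear shrinkage toward a fixed guess, in units where the best non-adaptive MSE is $rt$. For any number of steps $N\ge2$, we show that the least regret is of order $rt\min\{1,(r/t)^{2/3}\}$. The whole shrinkage gain is therefore recovered asymptotically if and only if $r/t\to0$. In that limit, and for $N\ge3$, the least regret is $(12\cdot5^{-5/3}+o(1))\,r^{5/3}t^{1/3}$. For $t\ge64r$, a two-step design attains the optimal order and beats the best non-adaptive design for every channel. A second tuning also beats it for every channel and gains a factor of order $(t/r)^2$ when the guess is correct. For $r=1$ no two-step design gains a larger order, even one that knows the channel. Designs that only redistribute energy among fixed orthogonal waveforms have regret at least a constant times $rt$.

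## 1 Introduction

The MSE of the ML estimator in a linear Gaussian model can be lowered at either end of the link. The receiver can shrink its estimate toward a guess. The transmitter can adapt its waveforms to earlier measurements, which biases the ML estimator without changing its formula. Rangarajan, Raich and Hero [1] studied the second mechanism for waveforms of fixed shape and adaptive amplitude, and presented it as a counterpart of Stein's estimator. The two mechanisms appear to scale in opposite ways. The gain from shrinkage grows with the number of parameters $M$, while the two-step gain for a fixed shape disappears as $M\to\infty$ [1, Theorem 8.4].

This paper asks whether the transmitter can do the work of shrinkage once the shape may also adapt, and at what price. Consider a fully controllable model with $M$ parameters, normalized so that the non-adaptive MSE is $M$. One extra scalar measurement, aimed along the first estimate and carrying a fraction of about $M^{-2/3}$ of the energy, recovers the whole shrinkage gain to first order. With three or more steps, the smallest possible worst-case excess over ideal shrinkage is asymptotically $0.8208\ldots\times M^{1/3}$. We prove this as the case $r=1$ of a result for channels with $t$ inputs and $r$ outputs.

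Note: Following [1], a design is 'omniscient' if it may depend on the true parameter. Only Section 3 considers such designs.

### 1.1 Related Work - Waveform Design

Orthogonal training is the optimal non-adaptive design for least squares channel estimation [2]. Feedback has been used to align beams [3] and to concentrate energy on the support of a sparse signal [4]. Limits on adaptive sensing of sparse signals were proved by a Bayesian argument in [5]. We assume no sparsity and do not allow the receiver to change its estimator.

The closest work is [1]. It finds an omniscient two-step gain of about 1.67 dB for one parameter and more than 5 dB with 50 steps, and it extends these designs to vectors. For a parameter in a known bounded interval, it also proposes to remove omniscience by averaging many weak replicas built on a guess. Its equation (127) omits the cross terms due to the bias of the replicas, and we do not rely on that argument. The gains of our parameter independent designs depend on the quality of the guess. Section 6 shows that no such design can lower the MSE by a fixed factor over the whole parameter space.

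### 1.2 Related Work - Shrinkage and Sequential Design

The James–Stein estimator [6] comes within a constant of ideal linear shrinkage [7], whose MSE is asymptotically minimax over balls [8]. Efron and Morris [9] gave a matrix version. Shrinkage is often explained by projecting the true parameter onto the line through the observation [10]. Our designs measure that projection. The proof of Theorem 4.2 uses Stein's integration by parts [11], and related identities for sequential experiments appear in [12, 13].

Several recent papers compare adaptive and fixed allocations. Rosenman and Hunter [14] adapt the allocation to a shrinkage estimator. Lin, Ham and Bojinov [15] obtain finite-sample gains from unequal variances. Imbens, Qin and Wager [16] dominate uniform allocation in the error exponent of best-arm identification. Table 1 summarizes the differences. We know of no earlier determination of the regret defined in (6).

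| Literature | What adapts | Estimator or decision | Source of the gain |
|---|---|---|---|
| Stein estimation [6, 7, 9] | nothing | shrinkage | receiver |
| Energy allocation [1] | amplitude | ML | knowledge of the realized noise |
| Multi-armed trials [14] | allocation | shrinkage | receiver and allocation |
| Neyman allocation [15] | allocation | weighted means | unequal variances |
| Arm elimination [16] | allocation | selected arm | discarding poor arms |
| This paper | shape and amplitude | ML | a beam along the first estimate |

Table 1: Comparison with earlier work.

Section 2 defines the regret. Section 3 finds the omniscient two-step gain. Sections 4 and 5 give parameter independent designs with two and three steps. Section 6 bounds every $N$-step design and states the main theorem. Section 7 treats channel estimation and inverse scattering. The longer proofs are in the appendices.

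## 2 Problem Statement

We write $\|\cdot\|$ for the Frobenius norm, $(\cdot)^H$ for the conjugate transpose, and $C,C'$ for positive absolute constants. The unknown $\Theta\in\mathbb C^{r\times t}$ has $M=rt$ entries and is observed through

$$Y_i=\Theta X_i+W_i,\qquad i=1,\dots,N. \tag{1}$$

The entries of the $W_i$ are independent $\mathcal{CN}(0,\sigma^2)$. The $t\times t$ matrix $X_i$ is a measurable function of $Y_1,\dots,Y_{i-1}$ and, if desired, of an independent random seed. For $r=1$, transposing (1) gives the fully controllable model of [1, Section 8.2.1].

We describe a step by its Gram matrix $Q_i=X_iX_i^H$, which can be any positive semidefinite matrix. We require $Q=\sum_iQ_i$ to be almost surely invertible. The ML estimator and its error are

$$\hat\Theta=\Big(\sum_iY_iX_i^H\Big)Q^{-1},\qquad \hat\Theta-\Theta=\Big(\sum_iW_iX_i^H\Big)Q^{-1}, \tag{2}$$

and $\mathrm{MSE}(\Theta)=\mathrm E_\Theta\|\hat\Theta-\Theta\|^2$. The average energy constraint is

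$$\mathrm E_\Theta[\operatorname{tr}Q]\le E_0\quad\text{for every }\Theta. \tag{3}$$

Our lower bounds assume only (3). All the designs we construct satisfy the strict constraint $\operatorname{tr}Q=E_0$ almost surely.

Let $\Theta_g$ be a fixed guess. Replace $\Theta$, $X_i$ and $Y_i$ by $\sqrt{E_0/t}\,(\Theta-\Theta_g)/\sigma$, $\sqrt{t/E_0}\,X_i$ and $(Y_i-\Theta_gX_i)/\sigma$. This preserves (1) and all ratios of MSEs. We therefore take $\sigma^2=1$, $E_0=t$ and $\Theta_g=0$, and we put

$$\epsilon=\frac rt,\qquad \Delta=M\epsilon^{2/3}=r^{5/3}t^{1/3},\qquad \tau=\frac{\|\Theta\|^2}{M},\qquad b=\frac{\tau}{1+\tau},\qquad x=1-b. \tag{4}$$

Note that $M\epsilon=r^2$, so $1/M\le\epsilon$.

### 2.1 Non-adaptive strategy

For deterministic waveforms, $\mathrm{MSE}=r\operatorname{tr}Q^{-1}\ge M$, with equality at $Q=I$. Thus $\tau$ is the squared error of the guess divided by the non-adaptive MSE. With $Q=I$, the best deterministic multiple of $\hat\Theta$ is $b\hat\Theta$, and its MSE is

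$$\rho(\Theta)=Mb=\frac{M\|\Theta\|^2}{M+\|\Theta\|^2}. \tag{5}$$

For $M\ge2$, the James–Stein estimator has MSE at most $\rho(\Theta)+1$ without knowing $b$ (see [7], applied in $2M$ real dimensions). We seek the corresponding quantity for a receiver that must use (2):

$$\mathcal R_N=\inf\ \sup_\Theta\,[\mathrm{MSE}(\Theta)-\rho(\Theta)]. \tag{6}$$

The infimum is over parameter independent $N$-step designs satisfying (3). The non-adaptive design gives $\mathcal R_N\le M$.

## 3 Omniscient Two-step Strategy

Let $t>r$. Suppose that the steps made so far have total Gram matrix $\nu I$ and ML estimate $Z$. A *beam step* is a final step with Gram matrix $(\mu-\nu)P$, where $P$ is an orthogonal projector of rank $r$. The quantities $\mu\ge\nu>0$ and $P$ may depend on the past. A beam step needs only $r$ nonzero training vectors. The total energy equals $t$ when

$$r\mu+(t-r)\nu=t,\quad\text{and then}\quad 1-\epsilon\mu\le\nu\le1\quad\text{for }1\le\mu<1/\epsilon. \tag{7}$$

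**Lemma 3.1.** *Let $q=\nu^2/\mu^2$. Conditionally on the past, the MSE after a beam step is*

$$\|(Z-\Theta)(I-P)\|^2+q\|(Z-\Theta)P\|^2+r^2(\mu-\nu)/\mu^2. \tag{8}$$

*Proof.* Here $Q^{-1}=(I-P)/\nu+P/\mu$. By (2), the error is $(Z-\Theta)(I-P)+(\nu/\mu)(Z-\Theta)P+WX^H/\mu$, where $W$ and $X$ belong to the beam step. The first two terms are orthogonal. The third has conditional mean zero, and $\mathrm E\|WX^H\|^2=r\operatorname{tr}XX^H=r^2(\mu-\nu)$. □

An omniscient transmitter can aim the beam at the error itself.

**Theorem 3.2.** *(a) For $t>r$, omniscient two-step designs reach an MSE arbitrarily close to $M\epsilon^2$.*

*(b) For $r=1$, every two-step design satisfying (3), omniscient or not, has $\mathrm{MSE}(\Theta)\ge0.55/M$ at every $\Theta$.*

*Proof.* (a) Take $Q_1=\nu I$, let $P$ project onto the row space of $Z-\Theta$, and impose (7). By (8), the MSE is $\nu M/\mu^2+r^2(\mu-\nu)/\mu^2$. As $\nu\to0$, we have $\mu\to1/\epsilon$ and the MSE tends to $M\epsilon^2$.

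(b) Let $E_i=\operatorname{tr}Q_i$ and write $\|W_1X_1^H\|^2=E_1w$, with $w=1$ if $E_1=0$. When $E_1>0$, and given the seed, $w$ is a convex combination of unit exponential variables. The eigenvalues of $Q$ are at most $E_1+E_2$, so (2) gives

$$\mathrm{MSE}\ge\mathrm E\,\frac{E_1w+E_2}{(E_1+E_2)^2}\ge\mathrm E\,\frac{\min(w,1)}{E_1+E_2}\ge\frac1M\Big(\mathrm E\sqrt{\min(w,1)}\Big)^2.$$

The last step uses the Cauchy–Schwarz inequality and (3). By concavity, the last expectation is at least its value for a single exponential variable, which is $\int_0^1e^{-u^2}du>0.746$. □

For $r=1$ the omniscient two-step gain is therefore of order $M^2$. With a fixed waveform shape it tends to 1 [1, Theorem 8.4].

## 4 Parameter Independent Two-step Design Strategy

### 4.1 Beam of constant strength

We now replace $\Theta$ in the omniscient design by the guess $0$. From here on, $P=Z^H(ZZ^H)^{-1}Z$ projects onto the row space of $Z$, which has rank $r$ almost surely. Since $Z(I-P)=0$, the first term of (8) is

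$$\|\Theta(I-P)\|^2=\min_{B\in\mathbb C^{r\times r}}\|BZ-\Theta\|^2.$$

So for every $B$, even one that depends on $\Theta$, the conditional MSE is at most

$$(1-q)\|BZ-\Theta\|^2+q\|Z-\Theta\|^2+r^2/\mu. \tag{9}$$

A strong beam thus makes the ML estimator behave like the best linear shrinkage of $Z$. The beam takes energy from the other directions, at a cost of order $M\epsilon\mu$. A beam of finite strength leaves an error of order $M/\mu^2$. The two balance at $\mu=\epsilon^{-1/3}$.

**Theorem 4.1.** *Let $t\ge4r$. Take $\mu=\epsilon^{-1/3}$ and $\nu$ from (7), and follow $Q_1=\nu I$ by the beam step. If $s_1,\dots,s_r$ are the eigenvalues of $\Theta\Theta^H$, then*

$$\mathrm{MSE}(\Theta)\le\sum_{j=1}^r\frac{ts_j}{t+s_j}+4\Delta\le\rho(\Theta)+4\Delta.$$

*Proof.* Use $B=\Theta\Theta^H(\Theta\Theta^H+tI)^{-1}$ in (9). Then

$$\mathrm E\|BZ-\Theta\|^2=\|(I-B)\Theta\|^2+\frac{t\|B\|^2}{\nu}\le\frac1\nu\sum_j\frac{ts_j}{t+s_j}.$$

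The sum is at most $M$, and $1/\nu\le1+2\epsilon^{2/3}$ by (7). The other two terms of (9) have means $\nu M/\mu^2\le\Delta$ and $r^2/\mu\le\Delta$. The second inequality of the theorem follows from the concavity of $s\mapsto ts/(t+s)$. □

### 4.2 Beam that fades with the first estimate

The bound of Theorem 4.1 exceeds $M$ when the guess is very poor. We remove this defect by weakening the beam when $s=\|Z\|^2$ is large. For constants $c_0,s_0>0$, define

$$c(s)=c_0\,\phi(s/s_0),\qquad \phi(u)=\begin{cases}1,&u\le1,\\ 2/u-1/u^2,&u>1.\end{cases} \tag{10}$$

Let $n=t-r$ and $a=1-rc_0/n$. The design is

$$Q_1=aI,\qquad Q_2=\nu(I-P)+\mu P-aI,\qquad \mu=1+c(s),\qquad \nu=1-rc(s)/n, \tag{11}$$

where $Z$ is the ML estimate from the first step. Since $c\le c_0$, the matrix $Q_2$ is positive semidefinite, and $\operatorname{tr}Q=t$.

**Theorem 4.2.** *Let $t\ge64r$, $c_0\le1/(16\epsilon)$ and $c_0s_0\le M/(4\epsilon)$. Then the design (11) has $\mathrm{MSE}(\Theta)<M$ for every $\Theta$. Both of the following choices satisfy these conditions.*

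*(a) If $c_0=\epsilon^{-1/3}$ and $s_0=M\epsilon^{-1/3}$, then $\mathrm{MSE}(\Theta)\le\rho(\Theta)+6\Delta$ for every $\Theta$.*

*(b) If $c_0=1/(16\epsilon)$ and $s_0=4M$, then $\mathrm{MSE}(0)\le274\,M\epsilon^2$.*

*Proof.* See Appendix 9. □

Part (b) attains the omniscient performance of Theorem 3.2(a) at the guess, up to a constant factor, with no loss relative to the non-adaptive design at any other $\Theta$.

## 5 Design of a Three-step Procedure

The best beam strength depends on the quality of the guess. Writing $\mu=\ell\epsilon^{-1/3}$, the two costs in Section 4.1 add up, to leading order, to $\Delta\,h(\ell,x)$, where

$$h(\ell,x)=\ell(1-x)^2+\frac{x}{\ell^2},\qquad g(\tau)=\inf_{\ell>0}h(\ell,x)=\frac{3}{2^{2/3}}\,\frac{\tau^{4/3}}{(1+\tau)^{5/3}}. \tag{12}$$

The function $g$ has its maximum at $\tau=4$, where $g(4)=12\cdot5^{-5/3}$. An extra step lets the transmitter estimate $x$ before it divides its energy. Let $\delta=\epsilon^{1/6}$.

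- *Step 1:* Transmit $Q_1=I/2$ and obtain the ML estimate $Z_1$. Set $\hat\tau=\max(\|Z_1\|^2/M-2,\,0)$ and $\hat x=1/(1+\hat\tau)$. Let $\hat\ell$ minimize $h(\ell,\hat x)$ over $\delta\le\ell\le1/\delta$. Put $\mu=\hat\ell\epsilon^{-1/3}$ and take $\nu$ from (7).
- *Step 2:* Transmit $Q_2=(\nu-1/2)I$. Let $Z$ be the ML estimate from the first two steps.
- *Step 3:* Make the beam step along the row space of $Z$.

For $t\ge4r$ we have $\epsilon\mu\le\sqrt\epsilon\le1/2$, so $\nu\ge1/2$ and the procedure is feasible.

**Theorem 5.1.** *For $t\ge4r$ and every $\Theta$, this procedure satisfies*

$$\mathrm{MSE}(\Theta)\le\rho(\Theta)+\big(g(\tau)+C\epsilon^{1/6}\big)\Delta.$$

*Proof.* See Appendix 10. □

## 6 Limits of Any $N$-step Procedure

### 6.1 Lower bounds

Consider any parameter independent design satisfying (3). In this section and in Appendix 11, $\tau>0$ is the variance of a prior under which the entries of $\Theta$ are independent $\mathcal{CN}(0,\tau)$. We keep $b=\tau/(1+\tau)$, put $\kappa=1/\tau$, and write $\mathrm E_\tau$ for the joint expectation over $\Theta$ and the data. Define

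$$\mathcal E(\tau)=\mathrm E_\tau\|\hat\Theta-\Theta\|^2-Mb.$$

Since $\rho$ is concave in $\|\Theta\|^2$, we have $\mathrm E_\tau\rho\le Mb$. Hence the regret of the design is at least $\mathcal E(\tau)$.

Adaptivity does not change the form of the likelihood. The posterior is therefore Gaussian with independent rows and mean $\Theta_B=\hat\Theta Q(Q+\kappa I)^{-1}$. Each row has total variance $V=\operatorname{tr}(Q+\kappa I)^{-1}$. Because $\hat\Theta-\Theta_B=\kappa\Theta_BQ^{-1}$,

$$Mb+\mathcal E(\tau)=r\,\mathrm E_\tau V+\kappa^2\,\mathrm E_\tau\|\Theta_BQ^{-1}\|^2. \tag{13}$$

Let $\lambda_1\ge\dots\ge\lambda_t$ be the eigenvalues of $Q$, and let $\psi(\lambda)=(\lambda-1)^2/(\lambda+\kappa)$. The identity $(\lambda+\kappa)^{-1}=b-b^2(\lambda-1)+b^2\psi(\lambda)$ and the constraint (3) give

$$\mathcal E(\tau)\ge\mathrm E_\tau\Big[rb^2\sum_{j=1}^t\psi(\lambda_j)+\kappa^2\|\Theta_BQ^{-1}\|^2\Big]. \tag{14}$$

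The same identity gives $r\,\mathrm E_\tau V\ge Mb$. Thus no combination of design and estimator has negative regret, which justifies the benchmark $\rho$. Letting $\tau\to\infty$ also shows that $\sup_\Theta\mathrm{MSE}(\Theta)\ge M$.

The first term of (14) penalizes any departure from orthogonal training. The second is small only if $Q$ is large on the row space of $\Theta_B$. Balancing them yields the same function $g$ as in Theorem 5.1.

**Theorem 6.1.** *For $t\ge r$, every $N$, every parameter independent design satisfying (3), and every $\tau>0$,*

$$\mathcal E(\tau)\ge\big(g(\tau)-5\epsilon^{1/3}\big)\Delta.$$

**Theorem 6.2.** *For all $r,t,N$, every parameter independent design satisfying (3) has*

$$\mathcal E(1)\ge\frac{M}{4+1024\beta^2},\qquad\beta=1+\frac tr.$$

*If $Q$ is almost surely diagonal, one may take $\beta=2$.*

Both theorems are proved in Appendix 11.

### 6.2 Optimal regret

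**Theorem 6.3.** *(a) For all $r,t\ge1$ and $N\ge2$,*

$$C'\min\{M,\Delta\}\le\mathcal R_N\le\min\{M,4\Delta\}.$$

*(b) For $t\ge4r$ and $N\ge3$,*

$$\frac{12}{5^{5/3}}-5\Big(\frac rt\Big)^{1/3}\le\frac{\mathcal R_N}{r^{5/3}t^{1/3}}\le\frac{12}{5^{5/3}}+C\Big(\frac rt\Big)^{1/6}.$$

*Proof.* Part (b) follows from Theorem 5.1 and from Theorem 6.1 with $\tau=4$. The upper bound in (a) follows from Theorem 4.1 when $t\ge4r$, and from $\mathcal R_N\le M\le4\Delta$ otherwise. For the lower bound in (a), Theorem 6.1 gives $\mathcal R_N\ge0.3\Delta$ when $\epsilon\le10^{-3}$. In the remaining case Theorem 6.2 applies with $\beta\le1001$. □

The constants do not depend on $N$. Steps beyond the third therefore cannot improve the leading term as $r/t\to0$.

## 7 Applications

### 7.1 MIMO Channel Estimation

Equation (1) is the training model for a link with $t$ transmit and $r$ receive antennas and noiseless feedback. In the original units, orthogonal training has MSE $\sigma^2rt^2/E_0$. For $t\ge64r$, Theorem 4.2(a) gives a design that always improves on this value and satisfies

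$$\frac{\mathrm{MSE}}{\sigma^2rt^2/E_0}\le\frac{\tau}{1+\tau}+6\Big(\frac rt\Big)^{2/3},\qquad \tau=\frac{E_0\|\Theta-\Theta_g\|^2}{\sigma^2rt^2}.$$

By Theorem 6.3, the exponent $2/3$ cannot be improved. Also, $\mathcal R_N/M\to0$ if and only if $r/t\to0$. A large transmit array serving few receive antennas can thus do the work of shrinkage, while a square array always loses a fixed fraction of the gain.

The design of Theorem 4.1 also matches ideal matrix shrinkage, the benchmark behind [9], to within $4\Delta$. If $\Theta-\Theta_g$ has rank $k$, its normalized MSE is at most $kt+4\Delta$, however large $\Theta-\Theta_g$ is.

### 7.2 Inverse Scattering Problem

The imaging model of [1, Section 9.2] is $\mathbf y_i=A\operatorname{diag}(A^T\mathbf x_i)\boldsymbol\theta+\mathbf n_i$. Suppose that $A$ is unitary. Multiplying by $A^H$ and transposing gives (1) with $r=1$, with $X_i=\operatorname{diag}(A^T\mathbf x_i)$, and with the same energy.

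By Theorem 6.2, every parameter independent design for this model has regret at least $M/4100$, for any number of steps. The same bound holds for amplitude control of an orthogonal training matrix, where $Q$ is a multiple of $I$. The full gain requires a beam whose direction depends on the data.

## 8 Conclusions

We determined how closely adaptive waveforms can make the ML estimator imitate shrinkage in a Gaussian channel with freely chosen training matrices. The least regret has order $\min\{rt,\,r^{5/3}t^{1/3}\}$ for $N\ge2$. Its leading constant is $12\cdot5^{-5/3}$ when $N\ge3$ and $r/t\to0$. For $t\ge64r$, the optimal order is attained in two steps by a design that beats orthogonal training for every channel.

We have not found the leading constant for $N=2$ or for a fixed ratio $r/t$. We also do not claim that the three-step procedure beats orthogonal training for every channel.

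## 9 Appendix: Proof of Theorem 4.2

### 9.1 Unbiased estimate of the MSE

Let $F=Q^{-2}=\alpha I+(p-\alpha)P$, where $p=\mu^{-2}$ and $\alpha=\nu^{-2}$. Let $G=ZZ^H$. Primes denote derivatives in $s$.

**Lemma 9.1.** *For the design (11), $\mathrm{MSE}(\Theta)=\mathrm E_\Theta U(Z)$, where*

$$U=\frac{r^2}{\mu}+\frac{rn}{\nu}+sp''+(M+nr)p'-nr\alpha'-n^2(\alpha-p)\operatorname{tr}G^{-1}. \tag{15}$$

*Proof.* By (2), the MSE conditional on $Z$ is

$$a^2\operatorname{tr}\big[(Z-\Theta)F(Z-\Theta)^H\big]+r\operatorname{tr}\big[F(Q-aI)\big]. \tag{16}$$

The density of $Z$ is $\varphi\propto\exp(-a\|Z-\Theta\|^2)$. Let $\partial_{lk}$ and $\bar\partial_{lk}$ be the Wirtinger derivatives in $Z_{lk}$. Then

$$\bar\partial_{lj}\partial_{lk}\varphi=\big[a^2(Z-\Theta)_{lj}\overline{(Z-\Theta)_{lk}}-a\,1_{\{j=k\}}\big]\varphi.$$

Two integrations by parts give

$$\mathrm{MSE}=\mathrm E_\Theta\Big[r\operatorname{tr}Q^{-1}+\sum_{l,j,k}\bar\partial_{lj}\partial_{lk}F_{jk}\Big].$$

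To justify them, note that the rank-deficient matrices form an algebraic set of real codimension $2(n+1)$. Almost every line parallel to a coordinate axis misses this set. Off the set, $F$ is bounded and has locally Lipschitz first derivatives. Its first two derivatives are bounded by a multiple of $1+\operatorname{tr}G^{-1}$. This bound is integrable because $t>r$: the central complex Wishart matrix has an integrable inverse, and $\varphi$ is bounded by a multiple of a centered Gaussian density.

The holomorphic differential of $P$ is $Z^HG^{-1}\,dZ\,(I-P)$. Since $PZ^H=Z^H$ and $\operatorname{tr}(I-P)=n$,

$$\sum_k\partial_{lk}F_{jk}=p'(Z^H)_{jl}+n(p-\alpha)(Z^HG^{-1})_{jl}.$$

The antiholomorphic differential of $Z^HG^{-1}$ is $(I-P)\,dZ^H\,G^{-1}$. Applying $\bar\partial_{lj}$ and summing over $l$ and $j$ gives

$$sp''+Mp'+nr(p'-\alpha')+n^2(p-\alpha)\operatorname{tr}G^{-1}.$$

Adding $r\operatorname{tr}Q^{-1}=r^2/\mu+rn/\nu$ yields (15). □

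### 9.2 Comparison with the non-adaptive strategy

The profile (10) satisfies, almost everywhere,

$$0\le-sc'\le c,\qquad s^2c''\ge-2c,\qquad sc\le2c_0s_0.$$

The assumptions $\epsilon\le1/64$ and $c_0\le1/(16\epsilon)$ give $M\ge64$, $\nu\ge a\ge59/63$ and $\epsilon\mu\le5/64$.

Put $\omega=c/(1+c)$, so that $0<\omega\le1-p$. The first two terms of (15) satisfy

$$\frac{r^2}{\mu}+\frac{rn}{\nu}-M=r^2c\,\omega\Big(1+\frac{r\mu}{n\nu}\Big)\le1.1\,r^2c\,\omega.$$

For the derivative terms,

$$p'=-\frac{2c'}{\mu^3}\le\frac{2\omega}{s},\qquad sp''=\frac{6sc'^2}{\mu^4}-\frac{2sc''}{\mu^3}\le\frac{10\omega}{s},\qquad -nr\alpha'\le\frac{2r^2\mu\,\omega}{\nu^3s}\le\frac{M\omega}{s}.$$

Their total contribution to (15) is at most $6M\omega/s\le6\epsilon M^2\omega/s$. Finally, $\alpha\ge1$ and $n^2\operatorname{tr}G^{-1}\ge n^2r^2/s\ge(1-2\epsilon)M^2/s$. Therefore

$$U\le M+(1-p)\Big[1.1\,r^2c-(1-8\epsilon)\frac{M^2}{s}\Big]. \tag{17}$$

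We have $r^2cs\le2M\epsilon c_0s_0\le M^2/2$ and $1-8\epsilon\ge7/8$. The bracket is negative, so $\mathrm{MSE}(\Theta)<M$.

### 9.3 Proof of (a)

Here $r^2c\le\Delta$. For $s\le s_0$ we have $p\le c_0^{-2}=\epsilon^{2/3}$. For $s>s_0$ we have $c\ge c_0s_0/s$, so $p\le1/(4c)\le s\epsilon^{2/3}/(4M)$. In both cases,

$$M^2p/s\le\epsilon^{2/3}M^2/s+\Delta/4.$$

Since $8\epsilon\le2\epsilon^{2/3}$, inequality (17) gives

$$U\le M+1.35\Delta-(1-3\epsilon^{2/3})M^2/s.$$

By Jensen's inequality,

$$\mathrm E_\Theta\frac{M^2}{s}\ge\frac{M^2}{\|\Theta\|^2+M/a}\ge a(M-\rho).$$

Also $a\ge1-(64/63)\epsilon^{2/3}$. Hence $\mathrm{MSE}\le\rho+1.35\Delta+4.02\Delta\le\rho+6\Delta$.

### 9.4 Proof of (b)

At $\Theta=0$, the variable $\Gamma=as$ has the Gamma$(M,1)$ distribution, and $ZQ^{-1}=Z/\mu$.

On $\{s\le4M\}$ we have $\nu=a$ and $\mu\ge c_0$. Thus (16) is at most $\Gamma/c_0^2+r^2/c_0$, whose mean is $272M\epsilon^2$.

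On $\{s>4M\}$ we have $\Gamma>3M$, and (16) is at most

$$\Gamma+M/a\le2\Gamma\le3(\Gamma-M)^4/(2M)^3.$$

Since $\mathrm E(\Gamma-M)^4=3M^2+6M$, this event contributes at most $2/M\le2M\epsilon^2$. □

## 10 Appendix: Proof of Theorem 5.1

Throughout, $\epsilon^{-1/6}\le\mu\le\epsilon^{-1/2}$. It follows from (7) that

$$q\le\epsilon^{1/3},\qquad 0\le1/\nu-1\le\epsilon\mu+2\epsilon. \tag{18}$$

Taking the first two waveforms to be nonnegative multiples of $I$, we have $Z-\Theta=\big(W_1/\sqrt2+\sqrt{\nu-1/2}\,W_2\big)/\nu$. Define

$$D_1=(\|W_1\|^2-M)/2,\qquad D_2=\sqrt2\,bx\operatorname{Re}\operatorname{tr}(W_1\Theta^H).$$

Both have mean zero and variance at most $M$. Let $\mathrm E_1$ denote expectation conditional on the first step. Using $bZ-\Theta=b(Z-\Theta)-x\Theta$ and $x^2\tau=bx$, we obtain

$$\mathrm E_1\|Z-\Theta\|^2=\frac M\nu+\frac{D_1}{\nu^2},\qquad \mathrm E_1\|bZ-\Theta\|^2=Mbx+b^2\Big(\frac M\nu+\frac{D_1}{\nu^2}\Big)-\frac{D_2}{\nu}.$$

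We insert these into (9) with $B=bI$ and bound two groups of terms.

The terms containing $D_1$ and $D_2$ are

$$\frac{(1-q)b^2+q}{\nu^2}D_1-\frac{1-q}{\nu}D_2.$$

By (18), the two fractions differ from the constants $b^2$ and $1$ by at most $C\epsilon^{1/3}$. The mean of this expression is therefore at most $C\epsilon^{1/3}\sqrt M\le C\epsilon^{1/6}\Delta$.

The remaining terms are at most

$$Mb+Mb^2(1/\nu-1)+qM(1/\nu-b)+r^2.$$

Here $q(1/\nu-b)=[\nu^2x+\nu(1-\nu)]/\mu^2\le x/\mu^2+\epsilon$. With (18), these terms are at most

$$\rho+M(b^2\epsilon\mu+x/\mu^2)+4r^2=\rho+\Delta\,h(\hat\ell,x)+4\epsilon^{1/3}\Delta.$$

It remains to bound $\mathrm E\,h(\hat\ell,x)$. For $\ell\in[\delta,1/\delta]$ we have $|\partial h/\partial x|\le3\delta^{-2}$. Moving the unconstrained minimizer into this interval raises $h$ by at most $\delta$. Hence

$$h(\hat\ell,x)\le g(\tau)+\delta+6\delta^{-2}|\hat x-x|.$$

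The statistic $\|Z_1\|^2/M-2$ has mean $\tau$ and variance $4(1+\tau)/M$, and $|\hat x-x|\le|\hat\tau-\tau|/(1+\tau)$. So $\mathrm E|\hat x-x|\le2/\sqrt M\le2\sqrt\epsilon$. With $\delta=\epsilon^{1/6}$, this gives $\mathrm E\,h(\hat\ell,x)\le g(\tau)+13\epsilon^{1/6}$. □

## 11 Appendix: Proofs of the Lower Bounds

### 11.1 Proof of Theorem 6.1

Write $\mathcal E=\mathcal E(\tau)$ and $g=g(\tau)$. We may assume $\mathcal E\le g\Delta$. Let $\gamma_1\ge\dots\ge\gamma_r$ be the eigenvalues of $\Theta_B\Theta_B^H$.

For Hermitian matrices, the trace of a product is at least the sum of the products of their eigenvalues taken in opposite orders [17, Chapter 9]. Therefore

$$\|\Theta_BQ^{-1}\|^2\ge\sum_{j\le r}\gamma_j/\lambda_j^2.$$

We also have $\psi(\lambda)\ge\max(0,\lambda-2-\kappa)$ and $b^2(2+\kappa)\le2$. Minimizing $rb^2\lambda_j+\kappa^2\gamma_j/\lambda_j^2$ over each $\lambda_j>0$ in (14) gives

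$$\mathcal E\ge\frac{3}{2^{2/3}}(rb^2\kappa)^{2/3}\,\mathrm E_\tau\sum_{j\le r}\gamma_j^{1/3}-2r^2. \tag{19}$$

We next show that the $\gamma_j$ concentrate near $u=t\tau b$, whatever the design. The posterior satisfies $\mathrm E_\tau[\Theta\Theta^H\mid\text{data}]=\Theta_B\Theta_B^H+VI$. Since $u=t\tau-tb$,

$$\Theta_B\Theta_B^H-uI=\mathrm E_\tau[\Theta\Theta^H-t\tau I\mid\text{data}]-(V-tb)I. \tag{20}$$

Under the prior, $\mathrm E_\tau\|\Theta\Theta^H-t\tau I\|^2=r^2t\tau^2$. Moreover,

$$V-tb=-b\sum_j\frac{\lambda_j-1}{\lambda_j+\kappa},\qquad V\le t\tau.$$

The Cauchy–Schwarz inequality gives $|V-tb|\le b\big(t\tau\sum_j\psi(\lambda_j)\big)^{1/2}$. By (14), it follows that $r\,\mathrm E_\tau|V-tb|\le\sqrt{M\tau\mathcal E}$. Taking nuclear norms in (20),

$$\mathrm E_\tau\sum_{j\le r}|\gamma_j-u|\le M\tau\sqrt\epsilon+\sqrt{M\tau\mathcal E}\le ru\,\zeta,\qquad \zeta=\frac{\epsilon^{1/2}+\epsilon^{1/3}\sqrt{g/\tau}}{b}.$$

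For $y\ge0$ we have $y^{1/3}\ge1-|y-1|$. Hence $\mathrm E_\tau\sum_j\gamma_j^{1/3}\ge ru^{1/3}(1-\zeta)$. Substituting in (19) and using (12),

$$\mathcal E\ge g\Delta(1-\zeta)-2\epsilon^{1/3}\Delta.$$

Finally, $g/\tau\le g/b\le3\cdot2^{-4/3}<1.2$, so $g\zeta\le3\epsilon^{1/3}$. □

### 11.2 Proof of Theorem 6.2

Take $\tau=1$, and write $\mathcal E=\mathcal E(1)$ and $\mathrm E=\mathrm E_\tau$. By (13) and (14),

$$\mathrm E\|\Theta_B\|^2=M-r\,\mathrm EV\ge M/2-\mathcal E,\qquad \mathrm E\|\Theta_BQ^{-1}\|^2\le\mathcal E.$$

Let $v_j$ be orthonormal eigenvectors of $Q$ for the eigenvalues $\lambda_j$, and put $w_j=\|\Theta_Bv_j\|^2$. The fourth power of the Schatten 4-norm is convex, so conditional Jensen gives

$$\mathrm E\sum_jw_j^2\le\mathrm E\|\Theta_B^H\Theta_B\|^2\le\mathrm E\|\Theta^H\Theta\|^2=rt(r+t)=\beta M^2/t.$$

If $Q$ is diagonal, take the $v_j$ to be coordinate vectors. Applying Jensen's inequality to each column then gives $\mathrm E\sum_jw_j^2\le tr(r+1)\le\beta M^2/t$ with $\beta=2$.

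Let $L=16\beta$. By (3), the expected number of eigenvalues above $L$ is at most $t/L$. The Cauchy–Schwarz inequality yields

$$\mathrm E\sum_{\lambda_j>L}w_j\le M\sqrt{\beta/L}=M/4.$$

For the other eigenvalues, $\sum_{\lambda_j\le L}w_j\le L^2\|\Theta_BQ^{-1}\|^2$. Therefore $M/2-\mathcal E\le M/4+L^2\mathcal E$, which is the claim. □
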